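# Precise Minimax Regret with Unbounded Weights Across the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logarithmic loss, the fixed design minimax regret of a class of experts is the logarithm of its Shtarkov sum. We study this sum for experts $p(\langle w,x\rangle)$ in fixed dimension $d$ with $T$ i.i.d. features. The weights may be penalized by $\varepsilon\|w\|^2$, confined to a ball of radius $R$, or left free. Precise asymptotics were known for the penalized problem with $\varepsilon=\Omega((\log T)^9/T^2)$, while for growing $R\le T/(\log T)^{4.5}$ the regret was known up to $O(\log\log T)$. We prove one formula for the regret, with error $O(T^{-\beta})$, that holds uniformly for $0\le\varepsilon\le1$ and $1\le R\le\infty$. It covers the logistic and probit functions and needs no rotational symmetry of the features. The formula adds to the Jeffreys integral a correction given by a Poisson process, which enters the leading order when $R\asymp T$ or $\varepsilon\asymp T^{-2}$ and $d\ge3$. In these dimensions the regret with free weights is $(d-1)\log T+\log\kappa+O(T^{-\beta})$, and we give an integral formula for $\kappa$.

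## I. Introduction

For a smooth class with a compact parameter set, Rissanen's formula [8] gives the minimax regret under logarithmic loss up to a vanishing error. In logistic regression there is no natural bound on the weights, and the Gaussian approximation behind that formula breaks down when they are large. This paper determines what replaces it.

A learner is given features $x^T=(x_1,\dots,x_T)$ in $\mathbb R^d$ and predicts labels $y_t\in\{-1,1\}$ one at a time. Its strategy amounts to a distribution $Q$ on $\{-1,1\}^T$. It competes with the experts
$$P(y^T|x^T,w)=\prod_{t=1}^T p(y_t\langle w,x_t\rangle),\qquad w\in\mathbb R^d,$$
where $p$ is a link function such as $p(s)=(1+e^{-s})^{-1}$. To treat soft and hard constraints together, we define
$$r_T^{\varepsilon,R}(x^T)=\min_Q\max_{y^T}\Big[-\log Q(y^T)+\sup_{\|w\|\le R}\big(\log P(y^T|x^T,w)-\varepsilon\|w\|^2\big)\Big]. \tag{1}$$
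The case $R=\infty$ is the regularized regret of [1], and $\varepsilon=0$ is the standard regret. By Shtarkov's argument [7], [1, Eq. (9)], we have $r_T^{\varepsilon,R}=\log S_{\varepsilon,R}$, where
$$S_{\varepsilon,R}(x^T)=\sum_{y^T}\sup_{\|w\|\le R}P(y^T|x^T,w)e^{-\varepsilon\|w\|^2}. \tag{2}$$
We take the features to be i.i.d. and write $\bar r_T^{\varepsilon,R}=\mathbb E\,r_T^{\varepsilon,R}(X^T)$. The classical approximation to (2) is the Jeffreys integral
$$J_T(\varepsilon,R)=\Big(\frac T{2\pi}\Big)^{d/2}\int_{\|w\|\le R}\sqrt{\det\bar B(w)}\,e^{-\varepsilon\|w\|^2}dw, \tag{3}$$
where $\bar B(w)=\mathbb E[q(\langle w,X\rangle)XX^\top]$ and $q=p'^2/(p(1-p))$.

The main theorem of Drmota, Jacquet, Wu and Szpankowski [1] concerns the logistic function and features uniform on the unit ball. It states that for $\varepsilon\gg T^{-1/2}$,
$$\mathbb E S_{\varepsilon,\infty}=J_T(\varepsilon,\infty)(1+O(T^{-\beta})),\qquad \mathbb E S_{\varepsilon,\infty}^2=(\mathbb E S_{\varepsilon,\infty})^2(1+O(T^{-\beta})). \tag{4}$$
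Our goal is a result of this precision with no lower bound on $\varepsilon$ and with an arbitrary hard constraint.

### A. Related Work

The closest result is due to Drmota, Jacquet and Szpankowski [2]. For features uniform on the ball, they extend (4) to $\varepsilon=\Omega((\log T)^9/T^2)$, for logistic-like links and for the probit link. They deduce the standard regret up to $O(\log\log T)$ when $R=O(T/(\log T)^{4.5})$. The transition at $R\asymp T$ is left open there.

For larger weights, bounds of order $d\log T$ appear in [4] and [5], and the saturation of the regret for $R\ge T$ was shown in [3]. Chardon, Pathak and Zhivotovskiy [6] used hyperplane arrangements to bound the logistic sum $S_{0,\infty}$ by $\sum_{j\le d}\binom Tj$ for every design. To our knowledge, the constant term for a random design was not known at or beyond the transition. It was also not known for a growing hard constraint, a problem raised in [1, Section VI].

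We use several earlier ideas. Fourier inversion in a linear tilt of the likelihood is the method of [1]; related Fourier and coarea formulas for Shtarkov sums appear in [9], [10]. A one-dimensional form of our exponent $\psi_u$ occurs in [2, Lemma 7]. The role of $T/\|w\|$ as an effective sample size is familiar from logistic estimation [11]. Appendix A uses arrangements, as in [6], and Cover's count of separable labelings [12]. Appendix C adapts the treatment of combinatorial entropies in [13].

### B. Summary of Contributions

Theorem 1 gives the average Shtarkov sum, its concentration, and the regret, with a power-saving error, for all $0\le\varepsilon\le1$ and $1\le R\le\infty$. Theorem 2 describes the resulting regimes.

- The regret is $\log J_T+o(1)$ whenever $R=o(T)$ or $\varepsilon T^2\to\infty$. This removes the logarithmic gap in the range of [2], and replaces its $O(\log\log T)$ error for hard constraints by $o(1)$.
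- For $d\ge3$, the regret in the critical window is $(d-1)\log T+\log\Psi(\varepsilon T^2,R/T)+o(1)$, for a crossover function $\Psi$ given by a Fourier integral.
- Beyond the window, $\Psi$ tends to a constant $\kappa$. Theorem 3 gives a simpler formula for $\kappa$ in the logistic case.

In particular, for fixed $d\ge2$ and the random designs considered here, the coefficient of $\log T$ saturates at $d-1$. The value conjectured in [1] was $d$.

The main new tool is a deterministic smoothing inequality (Lemma 4). It allows us to insert a Gaussian factor into the Fourier integral, so that no estimates of oscillatory tails are needed.

## II. Main Results

The dimension $d$, the link $p$ and the feature density $f$ are fixed. The positive constants $C,c,\beta$ and all implied constants depend only on them and may change from line to line. We take $T$ large and assume the following.

**(A1)** The link $p:\mathbb R\to(0,1)$ is a distribution function with $p(s)+p(-s)=1$. The function $\ell=-\log p$ is convex and $C^2$. With $g=-\ell'$ and $h=\ell''$,
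$$h(s)\le C\min\{1,e^{-cs}\},\qquad |s|g(s)\le C(1+\ell(s)).$$

**(A2)** We have $f(x)\le Ce^{-c\|x\|^2}$ everywhere and $f\ge c$ near the origin. For every unit vector $u$ and real $\tau$,
$$\int_{u^\perp}|f(x'+\tau u)-f(x')|\,dx'\le C|\tau|^c .$$

The logistic and probit functions satisfy (A1). Nondegenerate Gaussian laws satisfy (A2), and so does the uniform law on any convex body with the origin in its interior.

We assume $0\le\varepsilon\le1$ and $1\le R\le\infty$; other fixed bounds reduce to these by rescaling the features. Put
$$\lambda=\varepsilon T^2,\qquad \rho=R/T,\qquad R_*=\min\{R,\varepsilon^{-1/2},T\},\qquad \rho_*=R_*/T. \tag{5}$$
The Shtarkov sum will turn out to have order
$$N:=T^{d/2}\int_1^{2R_*}v^{d/2-2}dv\ \ge\ c\,T^{d-1}\rho_*^{d/2-1}. \tag{6}$$
Our first lemma, proved in Appendix A, shows that weights much larger than $T$ add little.

**Lemma 1.** *We always have $1\le S_{\varepsilon,R}\le(T+1)^d$. If $T\le R<R'\le\infty$, then $V=S_{\varepsilon,R'}-S_{\varepsilon,R}\ge0$ satisfies*
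$$\mathbb EV\le Ce^{-\lambda}T^{d-1}/\rho,\qquad \mathbb EV^2\le Ce^{-2\lambda}T^{2d-2}/\rho. \tag{7}$$

We now define the correction to (3). When $w=\theta Tu$ with $\|u\|=1$, only about $1/\theta$ features satisfy $|\langle w,x_t\rangle|\le1$. The score then has a Poisson limit, described by the following objects.

Let $\bar f(x)=f(x)+f(-x)$. Write $\xi=su+x'$ with $x'\in u^\perp$, and set $\Lambda_u(d\xi)=p(s)\bar f(x')\,ds\,dx'$. For $z\in\mathbb R^d$ define
$$\psi_u(z)=\int\big(1-e^{ig(s)\langle z,\xi\rangle}\big)\Lambda_u(d\xi),\qquad B_u(z)=\int h(s)\,\xi\xi^\top e^{ig(s)\langle z,\xi\rangle}\Lambda_u(d\xi). \tag{8}$$
Let $du$ be surface measure on the unit sphere (counting measure if $d=1$), and write $z=z_1u+z_\perp$. For $\delta,\theta>0$ and $b\ge0$ put
$$\Phi_\delta(\theta,b)=\frac1{(2\pi)^d}\iint\det B_u(z)\exp\Big(-\frac{\psi_u(z)}\theta-ibz_1-\frac{\delta^4\theta^2z_1^2+\delta^{12}\|z_\perp\|^2}2\Big)dz\,du. \tag{9}$$
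The terms containing $\delta$ serve as a convergence factor. Define $\Phi_\delta^\perp$ in the same way with $\det_\perp B_u$, the determinant of the compression to $u^\perp$ (equal to $1$ if $d=1$). Let
$$\gamma=(2\pi)^{-d/2}\int\sqrt{\det B_u(0)}\,du .$$
Set $\Delta_\delta(\lambda,\rho)=0$ for $\rho\le\delta$, and for $\delta<\rho<\infty$ set
$$\begin{aligned}\Delta_\delta(\lambda,\rho)={}&\int_\delta^\rho e^{-\lambda\theta^2}\Big[\frac{\Phi_\delta(\theta,2\lambda\theta^2)}{\theta^2}+2\lambda\theta\,\Phi^\perp_\delta(\theta,2\lambda\theta^2)-\gamma\,\theta^{d/2-2}\mathbf 1_{\theta\le1}\Big]d\theta\\&+e^{-\lambda\rho^2}\int_{2\lambda\rho^2}^\infty\Phi_\delta^\perp(\rho,b)\,db .\end{aligned} \tag{10}$$
The last integral accounts for optimal weights on the sphere $\|w\|=R$.

**Theorem 1.** *Assume (A1) and (A2). For $d\ge2$ the limits $\Delta(\lambda,\rho)=\lim_{\delta\to0}\Delta_\delta(\lambda,\rho)$ and $\Delta(\lambda,\infty)=\lim_{\rho\to\infty}\Delta(\lambda,\rho)$ exist. Set $\Delta=0$ for $d=1$, and let*
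$$Z_T=J_T(\varepsilon,\min\{R,T\})+T^{d-1}\Delta(\varepsilon T^2,R/T). \tag{11}$$
*There is $\beta>0$ such that the following hold uniformly for $0\le\varepsilon\le1$ and $1\le R\le\infty$.*

(i) *We have $Z_T\asymp N$ and*
$$\mathbb ES_{\varepsilon,R}=Z_T\,(1+O(T^{-\beta})). \tag{12}$$

(ii) *We have $\mathbb ES_{\varepsilon,R}^2=(\mathbb ES_{\varepsilon,R})^2(1+O(T^{-\beta}))$ and $\mathbb E|r_T^{\varepsilon,R}(X^T)-\log Z_T|=O(T^{-\beta})$. In particular,*
$$\bar r_T^{\varepsilon,R}=\log Z_T+O(T^{-\beta}). \tag{13}$$

Both limits defining $\Delta$ converge at a power rate; see (33) and (35). For $d\ge3$ we define the crossover function and its terminal value by
$$\Psi(\lambda,\rho)=\gamma\int_0^{\min\{\rho,1\}}e^{-\lambda\theta^2}\theta^{d/2-2}d\theta+\Delta(\lambda,\rho),\qquad\kappa=\Psi(0,\infty). \tag{14}$$

**Theorem 2.** *Assume (A1) and (A2).*

(i) *If $\min\{R,\varepsilon^{-1/2}\}\le T$, then $\bar r_T^{\varepsilon,R}=\log J_T(\varepsilon,R)+O((R_*/T)^\beta)$.*

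(ii) *If $d\ge3$, then*
$$\bar r_T^{\varepsilon,R}=(d-1)\log T+\log\Psi(\varepsilon T^2,R/T)+O(R_*^{-\beta}).$$
*Moreover, $\Psi(\lambda,\rho)\asymp\rho_*^{d/2-1}$ and $0\le\kappa-\Psi(\lambda,\rho)\le C(\lambda^{1/3}+1/\rho)$.*

(iii) *With free weights, and for a constant $\kappa_2$,*
$$\bar r_T^{0,\infty}=O(T^{-\beta})+\begin{cases}\frac12\log\frac T{2\pi}+\log\int_{\mathbb R}\sqrt{\bar B(w)}\,dw,&d=1,\\ \log T+\log(\gamma\log T+\kappa_2),&d=2,\\ (d-1)\log T+\log\kappa,&d\ge3.\end{cases} \tag{15}$$

**Theorem 3.** *For the logistic function, under (A2) and for $d\ge3$,*
$$\kappa=\frac2{(d-1)!}+\lim_{\nu\downarrow0}\frac1{(2\pi)^d}\iint\frac{\det B_u(z)}{\psi_u(z)}\,e^{-\nu\psi_u(z)}\,dz\,du, \tag{16}$$
*where the integral converges absolutely for every $\nu>0$.*

The first term of (16) is the leading coefficient in Cover's count of separable labelings. In the second, $1/\psi_u$ is the Fourier transform of the Green function of a Lévy process. It is integrable at the origin exactly when $d\ge3$.

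For the logistic function and the uniform law on the unit ball, whose volume we denote by $v_d$, we have
$$\det B_u(0)=\Big(\frac{v_{d-1}}{v_d}\Big)^d\frac{\pi^2}{3(d+1)^{d-1}},$$
in agreement with [2, Proposition 3]. For example, $\gamma=2/3$ when $d=2$.

For the standard regret with $d\ge3$ and $1\le R\le T$, Theorem 2(i) and (22) below give
$$\bar r_T^{0,R}=\frac d2\log T+\frac{d-2}2\log R+\log\frac{2\gamma}{d-2}+O\big(R^{-\beta}+(R/T)^\beta\big). \tag{17}$$

The range of the Jeffreys approximation cannot be extended to all $\varepsilon=\Omega(T^{-2})$ when $d\ge3$. Indeed, $J_T(\lambda/T^2,\infty)\asymp T^{d-1}\lambda^{-(d-2)/4}$, whereas $\Psi\le\kappa$, so the approximation fails for every small fixed $\lambda$.

When $T/R_*$ grows more slowly than every power of $T$, the error in Theorem 2(i) is larger than the $O(T^{-\beta})$ stated in [2]. In that range we obtain a power of $T$ only with the correction in (11).

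## III. Smoothing the Shtarkov Sum

The proof of Theorem 1(i) has three stages. We first cover the weights by cells whose Shtarkov sums have bounded moments. We then replace each maximum in (2) by an average over small linear tilts. In Section IV we evaluate the smoothed sum by Fourier inversion.

Until the end of the proof of Proposition 1, $R$ is finite. We write $K=\max\{1,\rho\}$, $S=S_{\varepsilon,R}$ and $F_y(w)=P(y|X^T,w)e^{-\varepsilon\|w\|^2}$.

### A. Normalized Coordinates

Let
$$A_w=(\mathrm{Id}+ww^\top)^{1/2},\qquad m=m(w)=\sqrt{1+\|w\|^2},\qquad n=T/m.$$
The matrix $A_w$ stretches $u=w/\|w\|$ by $m$ and fixes $u^\perp$. We use an orthonormal basis whose first vector is $u$, and a subscript $I\subseteq\{1,\dots,d\}$ denotes a principal submatrix.

Let $\mathbb E_w$ denote expectation when the labels are drawn from expert $w$. The vectors $U_t=Y_tX_t$ are then i.i.d. with density $p(\langle w,\cdot\rangle)\bar f$. Put $s_t=\langle w,U_t\rangle$ and $\xi_t=A_wU_t$, and let
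$$G=\sum_tg(s_t)\xi_t,\qquad H=\sum_th(s_t)\xi_t\xi_t^\top .$$
The convex function $L=-\log P(Y^T|X^T,\cdot)$ satisfies
$$\nabla L(w)=-A_w^{-1}G,\qquad\nabla^2L(w)=A_w^{-1}HA_w^{-1}. \tag{18}$$
For one observation, abbreviating $g=g(s)$ and $h=h(s)$, define
$$\psi^w(z)=m\,\mathbb E_w[1-e^{ig\langle z,\xi\rangle}],\qquad B^w(z)=m\,\mathbb E_w[h\,\xi\xi^\top e^{ig\langle z,\xi\rangle}],\qquad\Sigma_w=B^w(0).$$
The next lemma is proved in Appendix B.

**Lemma 2.** *The following hold uniformly in $w$.*

(a) *We have $\mathbb E_w[g\xi]=0$ and $\Sigma_w=m\,\mathbb E_w[g^2\xi\xi^\top]=mA_w\bar B(w)A_w$. Moreover, $m\,\mathbb E_w[(g\|\xi\|+h\|\xi\|^2)e^{cg\|\xi\|}]\le C$.*

(b) *We have $c\,\mathrm{Id}\preceq\Sigma_w\preceq C\,\mathrm{Id}$ and $|1-\psi^w(z)/m|\le\exp(-c\min\{1,\|z\|^2\}/m)$.*

(c) *If $\|w\|\ge1$, then $|\psi^w(z)-\psi_u(z)|+\|B^w(z)-B_u(z)\|\le C(1+\|z\|)m^{-c}$.*

(d) *For $|I|=j$ and $(T)_j=T(T-1)\cdots(T-j+1)$,*
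$$\mathbb E_w[\det H_I\,e^{i\langle z,G\rangle}]=\frac{(T)_j}{m^j}\det B^w(z)_I\,\Big(1-\frac{\psi^w(z)}m\Big)^{T-j}. \tag{19}$$
*For real vectors $\alpha$ with $\|\alpha\|\le c$,*
$$\mathbb E_w[\det H_I\,e^{\langle\alpha,G\rangle}]\le Cn^je^{Cn\|\alpha\|^2}. \tag{20}$$

By (a) and (b),
$$\Big(\frac T{2\pi}\Big)^{d/2}\sqrt{\det\bar B(w)}=\frac1m\Big(\frac n{2\pi}\Big)^{d/2}\sqrt{\det\Sigma_w}\asymp T^{d/2}m^{-d/2-1}. \tag{21}$$
Hence $J_T(\varepsilon,\min\{R,T\})\asymp N$. By (c), for $v\ge1$,
$$(2\pi)^{-d/2}v^{d-1}\int\sqrt{\det\bar B(vu)}\,du=\gamma\,v^{d/2-2}(1+O(v^{-c})). \tag{22}$$

### B. Cells

Let $\|v\|_w=\|A_w^{-1}v\|$. Since $\|A_wa\|^2=\|a\|^2+\langle a,w\rangle^2$, we have
$$\big|\|A_va\|-\|A_wa\|\big|\le|\langle a,v-w\rangle|\le\|v-w\|_w\,\|A_wa\|. \tag{23}$$
Let $D$ be the Riemannian distance defined by the norms $\|\cdot\|_w$. By (23), if either $D(v,w)$ or $\|v-w\|_w$ is less than $1/4$, then the two agree within a factor $2$, and $m(v)=m(w)(1+O(D(v,w)))$. A $D$-ball of radius $\tau<1/4$ around $w$ therefore has volume $\asymp m(w)\tau^d$.

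Put $\sigma(w)=c_0(1+n)^{-1/2}$ for a small constant $c_0$. Choose a maximal family of disjoint $D$-balls with centers $\|w_i\|\le R$ and radii $\sigma(w_i)/4$. By maximality, the balls of radii $\sigma(w_i)$ cover $\{\|w\|\le R\}$. Their intersections $E_i$ with this set are the *cells*.

The disjoint balls lie in $\{\|w\|\le2R\}$. Each has measure at least $c$ under $\mu(dw)=(1+n)^{d/2}dw/m$. On this set $1+n\le CKn$, and we have $\min\{R,\varepsilon^{-1/2}\}\le KR_*$. Polar coordinates give
$$\int_{\|w\|\le2R}e^{-\varepsilon\|w\|^2/4}\mu(dw)\le C(KT)^{d/2}\int_1^{2KR_*}v^{d/2-2}dv\le CK^dN. \tag{24}$$

**Lemma 3.** *The sums $S_i=\sum_y\sup_{E_i}F_y$ satisfy*
$$\|S_i\|_{L^3}\le Ce^{-\varepsilon\|w_i\|^2/2},\qquad \Big\|\sum_iS_i\Big\|_{L^3}\le CK^dN.$$

*Proof.* Let $w=w_i$ and $v\in E_i$. Convexity and (18) give $L(v)\ge L(w)-2\sigma(w)\|G\|$. Also $e^{-\varepsilon\|v\|^2}\le Ce^{-\varepsilon\|w\|^2/2}$, because $m(v)^2\ge m(w)^2/2$. Thus
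$$S_i\le Ce^{-\varepsilon\|w\|^2/2}\,\mathbb E_w[e^{2\sigma(w)\|G\|}\mid X^T].$$
Apply (20) with $I=\emptyset$ in the $2d$ coordinate directions. For small $c_0$ this gives $\mathbb E_we^{6\sigma(w)\|G\|}\le C$, and Jensen's inequality proves the first bound. The second follows by comparing the sum over $i$ with the integral (24). □

### C. The Smoothed Sum

For a small constant $\delta_0$, assume
$$0<\delta\le\delta_0,\qquad T\ge\delta^{-5},\qquad K\le1/\delta. \tag{25}$$
Let $m_0=T\delta^4$, and let $\zeta(w)$ be the Euclidean projection of $w$ onto the ball $\{v:m(v)\le m_0\}$. Let $k_w$ be the centered Gaussian density with covariance $\delta^{12}A_{\zeta(w)}^{-2}$. By (23), for every $v$,
$$\int\sup_{w:\,D(\zeta(w),\zeta(v))\le3\delta}|k_w(a)-k_v(a)|\,da\le C\delta. \tag{26}$$

Let $w_y(a)$ maximize $\log F_y(w)+\langle a,w\rangle$ over $\|w\|\le R$. It is unique for almost every $a$, because the maximum value is a convex function of $a$ and so is differentiable almost everywhere. Define
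$$\tilde F_y=\int_{\mathbb R^d}F_y(w_y(a))\,k_{w_y(a)}(a)\,da,\qquad\tilde S=\sum_y\tilde F_y .$$

**Lemma 4.** *Under (25), every design satisfies $|S-\tilde S|\le C\delta\sum_iS_i$. Consequently, $\mathbb E|S-\tilde S|\le C\delta K^dN$.*

*Proof.* Fix $y$ and omit it from the notation. Let $\hat w$ maximize $F$ on the ball, and put $\hat\zeta=\zeta(\hat w)$ and $W=\sum_i\sup_{E_i}F\ge F(\hat w)$. It suffices to prove $|\tilde F-F(\hat w)|\le C\delta W$.

*Step 1: $\zeta$ is nearly constant on cells.* Where $m(w)>m_0$, the differential of $\zeta$ annihilates $u$ and multiplies $u^\perp$ by a factor at most $m_0/m$. Elsewhere $\zeta$ is the identity. So $\zeta$ multiplies $D$-lengths locally by at most $\min\{1,m_0/m\}\le\sqrt{m_0/m}$. Since $\sigma\le\sqrt{m/T}$, each set $\zeta(E_i)$ has $D$-diameter at most $C\sqrt{m_0/T}=C\delta^2$.

*Step 2: far weights.* Call $w$ *near* if $D(\zeta(w),\hat\zeta)<3\delta$, and *far* otherwise. Take a maximal $\delta$-separated set $\{\zeta_j\}$ in the range of $\zeta$, and put
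$$O_j=\{\|w\|\le R:D(\zeta(w),\zeta_j)\le\delta\},\qquad\mathcal J=\{j:D(\zeta_j,\hat\zeta)\ge2\delta\}.$$
Every far weight lies in some $O_j$ with $j\in\mathcal J$.

Let $j\in\mathcal J$ and $v\in O_j$. By log-concavity, $F\ge F(v)$ on the segment $[v,\hat w]$. Along this segment, $D(\zeta(\cdot),\zeta_j)$ takes every value in $[\delta,2\delta]$. By Step 1, at least $c/\delta$ cells meet the part of the segment where these values are taken.

A given cell is counted in this way for only $O(1)$ indices $j$, because the corresponding points $\zeta_j$ are $\delta$-separated and lie in one ball of radius $3\delta$. Therefore
$$\sum_{j\in\mathcal J}\sup_{O_j}F\le C\delta W. \tag{27}$$
By (26), $\int\sup_{w\in O_j}k_w(a)\,da\le C$. Hence the tilts $a$ for which $w(a)$ is far contribute at most $C\delta W$ to $\tilde F$.

*Step 3: near weights.* By Step 2 and (26),
$$\tilde F=\int F(w(a))\mathbf 1_{\{w(a)\text{ near}\}}\,k_{\hat w}(a)\,da+O(\delta W).$$
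Put $v=w(a)$ if $w(a)$ is near. Otherwise choose $v\in[\hat w,w(a)]$ with $D(\zeta(v),\hat\zeta)=3\delta$; then $F(v)\le C\delta W$ by (27). In both cases concavity gives
$$\log F(v)+\langle a,v\rangle\ge\log F(\hat w)+\langle a,\hat w\rangle .$$
The vector $v$ is a multiple of $\zeta(v)$ by a factor at most $2K\delta^{-4}$. Also $|\langle a,\zeta(v)\rangle|\le\|A_{\zeta(v)}a\|\le2\|A_{\hat\zeta}a\|$. The same statements hold for $\hat w$. Using $1-e^{-x}\le x$, we obtain
$$0\le F(\hat w)-F(w(a))\mathbf 1_{\{w(a)\text{ near}\}}\le CK\delta^{-4}\|A_{\hat\zeta}a\|\,F(\hat w)+C\delta W .$$
Finally, $\int\|A_{\hat\zeta}a\|k_{\hat w}(a)\,da\le C\delta^6$ and $K\delta^2\le\delta$. Integration against $k_{\hat w}$ completes the proof. □

## IV. Proof of Theorem 1(i)

A weight $w$ is optimal for the tilt $a$ exactly when one of the following holds:

- $\|w\|<R$ and $a=\nabla L(w)+2\varepsilon w$;
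- $w=Ru$ and $a=\nabla L(Ru)+bu$ for some $b\ge2\varepsilon R$.

The maps $w\mapsto a$ and $(u,b)\mapsto a$ have Jacobians $\det(\nabla^2L+2\varepsilon\,\mathrm{Id})$ and $\det_\perp(R\nabla^2L+b\,\mathrm{Id})$. Almost every $a$ has exactly one preimage under the two maps together.

Write $k_w(a)=m\,\tilde k_w(A_wa)$. Then $\tilde k_w$ is a centered Gaussian density. Its covariance $\Omega_w$ has eigenvalue $\delta^{12}$ on $u^\perp$ and eigenvalue $\max\{\delta^{12},\delta^4m^2/T^2\}\le1$ along $u$.

We apply the area formula, sum over $y$, and use (18). After rescaling $b$ by $m$, we get $\mathbb E\tilde S=I_{\rm int}+I_{\rm bd}$, where
$$I_{\rm int}=\int_{\|w\|<R}e^{-\varepsilon\|w\|^2}\,\mathbb E_w\big[\det(H+2\varepsilon A_w^2)\,\tilde k_w(G-2\varepsilon mw)\big]\frac{dw}m, \tag{28}$$
$$I_{\rm bd}=R^{d-1}e^{-\varepsilon R^2}\int\!\!\int_{2\varepsilon Rm}^\infty\mathbb E_{Ru}\Big[\det\nolimits_\perp\Big(H+\frac b{Rm}\mathrm{Id}\Big)\tilde k_{Ru}(G-bu)\Big]db\,du. \tag{29}$$
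Both determinants expand in principal minors of $H$. We therefore study
$$M_I(w,b)=\mathbb E_w[\det H_I\,\tilde k_w(G-bu)]\ge0 .$$
We write $M$ when $I=\{1,\dots,d\}$ and $M_\perp$ when $I=\{2,\dots,d\}$.

**Lemma 5.** *Assume (25), and let $\|w\|\le T/\delta$, $b\ge0$ and $|I|=j$.*

(a) *We have $M_I\le C\delta^{-6d}n^je^{-cb/\sqrt{1+n}}$.*

(b) *If $\|w\|\le\delta T$, then $M_I\le Cn^{j-d/2}$ and*
$$M=(n/2\pi)^{d/2}\sqrt{\det\Sigma_w}\,\big(1+O((1+b)n^{-1/2})\big).$$

(c) *If $\delta\le\theta\le1/\delta$, then*
$$\int M(\theta Tu,b)\,du=\theta^{-d}\Phi_\delta(\theta,b)+O(\delta^{-C}T^{-c}),$$
$$\int M_\perp(\theta Tu,b)\,du=\theta^{1-d}\Phi^\perp_\delta(\theta,b)+O(\delta^{-C}T^{-c}).$$

*Proof.* For $0\le\tau\le1$ we have $\tilde k_w(v)\le\delta^{-6d}e^{-\|v\|^2/2}\le C\delta^{-6d}e^{\tau\langle u,v\rangle}$. Taking $\tau=c/\sqrt{1+n}$ and using (20) proves (a).

Fourier inversion and (19) give
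$$M_I=\frac{(T)_j}{(2\pi)^dm^j}\int\det B^w(z)_I\Big(1-\frac{\psi^w(z)}m\Big)^{T-j}e^{-ibz_1-z^\top\Omega_wz/2}dz. \tag{30}$$

In (b) we have $n\ge1/(2\delta)$. By Lemma 2(a,b), the region $\|z\|>1$ contributes $O(\delta^{-6d}e^{-cn})=O(e^{-cn/2})$ to the integral. On $\|z\|\le1$ the integrand is $O(e^{-cn\|z\|^2})$. This proves the bound on $M_I$.

For $\|z\|\le1$, Taylor's formula and Lemma 2(a,b) also give $\det B^w(z)=\det\Sigma_w+O(\|z\|)$ and
$$\big|(1-\psi^w(z)/m)^{T-d}-e^{-nz^\top\Sigma_wz/2}\big|\le C(n\|z\|^3+\|z\|^2)e^{-cn\|z\|^2}.$$
The last factor in (30) is $1+O((1+b)\|z\|)$. Evaluating the Gaussian integral completes (b).

In (c) we have $m\ge\delta T\ge T^{4/5}$ and $m/T=\theta(1+O(1/T))$. Also $\operatorname{Re}\psi_u\ge0$ and $|\psi_u(z)|\le C\|z\|$. Put $T'=T-j$. Both $1-\psi^w/m$ and $e^{-\psi_u/(\theta T')}$ lie in the unit disc, so Lemma 2(c) gives
$$\big|(1-\psi^w/m)^{T'}-e^{-\psi_u/\theta}\big|\le T'\big|1-\psi^w/m-e^{-\psi_u/(\theta T')}\big|\le C\delta^{-C}T^{-c}(1+\|z\|)^2 .$$
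In (30) we also replace $B^w$ by $B_u$, $(T)_j/m^j$ by $\theta^{-j}$, and $m/T$ by $\theta$ in $\Omega_w$. The total error in the integrand is at most $C\delta^{-C}T^{-c}(1+\|z\|)^2e^{-\delta^{12}\|z\|^2/2}$. Integrating it proves (c). □

Letting $T\to\infty$ in (a) and (c) shows that
$$0\le\Phi_\delta(\theta,b),\ \Phi_\delta^\perp(\theta,b)\le C\delta^{-C}e^{-c\delta b}\qquad(\delta\le\theta\le1/\delta). \tag{31}$$
By (9), both functions are Lipschitz in $b$ with constant $C\delta^{-C}$ in this range. From (10) and (31),
$$|\Delta_\delta(\lambda,\rho)|\le C\delta^{-C}e^{-\lambda\delta^2}\qquad(\rho\le1/\delta). \tag{32}$$

**Proposition 1.** *There is a constant $a_0\ge5$ such that, if $\delta\le\min\{\delta_0,1/K\}$ and $T\ge\delta^{-a_0}$, then*
$$\big|\mathbb ES-J_T(\varepsilon,\min\{R,T\})-T^{d-1}\Delta_\delta(\lambda,\rho)\big|\le CK^d\delta^{1/3}N .$$

*Proof.* By Lemma 4 it suffices to evaluate (28) and (29).

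**A: The case $\|w\|\le\delta T$.** Expand the determinant in (28) and apply Lemma 5(b). The expectation equals
$$(n/2\pi)^{d/2}\sqrt{\det\Sigma_w}\,\big(1+O((1+\varepsilon m^2)^d\delta^{1/2})\big).$$
By (21) and (24), this range contributes $J_T(\varepsilon,\min\{R,\delta T\})+O(K^d\delta^{1/2}N)$ to $I_{\rm int}$.

Suppose that $R\le\delta T$, and let $n=T/m(Ru)$. The expectation in (29) is at most $\sum_{I\not\ni1}b^{d-1-|I|}M_I$. Use Lemma 5(b) for $b\le C\sqrt n\log n$ and Lemma 5(a) for larger $b$. Since $1/\delta\le2n$, we obtain
$$I_{\rm bd}\le CR^{d-1}e^{-\varepsilon R^2}n^{(d-1)/2}(\log n)^d\le C\delta^{1/3}T^{d/2}R^{d/2-1}e^{-\varepsilon R^2}\le C\delta^{1/3}N .$$
This proves the proposition when $\rho\le\delta$.

**B: The case $\|w\|>\delta T$.** Now $\rho>\delta$. Write $w=\theta Tu$. Up to factors $1+O(1/T)$, we have $dw/m=T^{d-1}\theta^{d-2}d\theta\,du$, and both $\varepsilon m^2$ and $\varepsilon m\|w\|$ equal $\lambda\theta^2$.

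The determinant in (28) is $\det H+2\varepsilon m^2\det_\perp H$ plus terms that contain a factor $2\varepsilon\le2\lambda\theta^2/T$. We bound these further terms by Lemma 5(a). To the first two we apply Lemma 5(c) and the Lipschitz bound in $b$. The contribution to $I_{\rm int}$ is
$$T^{d-1}\int_\delta^\rho e^{-\lambda\theta^2}\big[\theta^{-2}\Phi_\delta(\theta,2\lambda\theta^2)+2\lambda\theta\,\Phi_\delta^\perp(\theta,2\lambda\theta^2)\big]d\theta+O(\mathcal E),$$
where $\mathcal E=\delta^{-C}T^{d-1-c}e^{-\lambda\delta^2/2}$.

In (29), every term other than $\det_\perp H$ contains a factor $b/(Rm)\le b/T$. These terms contribute $O(\mathcal E)$ by Lemma 5(a). For the remaining term, use Lemma 5(c) for $b\le T^{c/2}$, with $c$ the exponent in that statement, and use Lemma 5(a) and (31) for larger $b$. After adjusting the constants in $\mathcal E$, this gives
$$I_{\rm bd}=T^{d-1}e^{-\lambda\rho^2}\int_{2\lambda\rho^2}^\infty\Phi_\delta^\perp(\rho,b)\,db+O(\mathcal E).$$
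By (22),
$$J_T(\varepsilon,\min\{R,T\})-J_T(\varepsilon,\delta T)=T^{d-1}\gamma\int_\delta^{\min\{\rho,1\}}e^{-\lambda\theta^2}\theta^{d/2-2}d\theta+O(\mathcal E).$$
These three expressions account for all terms of (10).

Since $\rho>\delta$, we have $e^{-\lambda\delta^2/2}\le C\delta^{-C}\rho_*^{d/2-1}$. By (6), $\mathcal E\le C\delta^{-C}T^{-c}N$. This is at most $C\delta N$ when $a_0$ is large. □

**C: The whole range.** We first remove $\delta$. Let $d\ge2$. Fix $\lambda\ge0$ and $0<\rho<\infty$, so that $\rho_*=\min\{\rho,\lambda^{-1/2},1\}$. Let $\delta\le\min\{\delta_0,1/K\}$ and $\delta'\in[\delta/2,\delta]$.

Apply Proposition 1 to both $\delta$ and $\delta'$ with the auxiliary values
$$T=\lceil(2/\delta)^{a_0}/\rho_*\rceil,\qquad\varepsilon=\lambda/T^2\le1,\qquad R=\rho T\ge1 .$$
For these values $N\le CT^{d-1}\rho_*^{d/2-1}\log(1/\delta)$. Subtracting the two estimates gives $|\Delta_\delta-\Delta_{\delta'}|\le CK^d\rho_*^{d/2-1}\delta^{1/4}$. Summing over dyadic values of $\delta$ shows that $\Delta(\lambda,\rho)$ exists and that
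$$|\Delta(\lambda,\rho)-\Delta_\delta(\lambda,\rho)|\le CK^d\rho_*^{d/2-1}\delta^{1/4}. \tag{33}$$

Return to a general $T$ and take $\delta=T^{-1/a_0}$. Proposition 1, (33) and (6) yield
$$|\mathbb ES-Z_T|\le CK^dT^{-1/(4a_0)}N\qquad(K\le T^{1/a_0}). \tag{34}$$
For $d=1$ we have $N\asymp\sqrt T$, and (34) follows from Proposition 1 and (32) once $a_0$ is large enough.

Next we allow arbitrary $R$. For $d\ge2$, fix $\lambda$ and $1\le\rho<\rho'<\infty$. Divide (7) by $T^{d-1}$, use (34) and $N\le CT^{d-1}\log T$, and let $T\to\infty$. We find
$$0\le\Delta(\lambda,\rho')-\Delta(\lambda,\rho)\le Ce^{-\lambda}/\rho. \tag{35}$$
Thus $\Delta(\lambda,\infty)$ exists, and (35) extends to $\rho'=\infty$.

Put $K_0=T^{1/(8a_0d)}$. If $R\le K_0T$, then (34) gives $\mathbb ES=Z_T+O(T^{-\beta}N)$. If $R>K_0T$, replace $R$ by $K_0T$, which leaves $N$ unchanged. By (7), (35) and (6), both $\mathbb ES$ and $Z_T$ change by at most $Ce^{-\lambda}T^{d-1}/K_0\le CN/K_0$. The estimate therefore holds for all $R$.

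It remains to show $\mathbb ES\asymp N$. The upper bound follows from Lemma 3 at radius $\min\{R,T\}$ and Lemma 1. For the lower bound, fix a small constant $\delta$ and put $R_1=\min\{R_*,\delta T\}\ge\delta R_*$. Then $S\ge e^{-1}S_{0,R_1}$. Since $\Delta_\delta(0,R_1/T)=0$, Proposition 1 gives $\mathbb ES_{0,R_1}\ge\frac12J_T(0,R_1)\ge cN$. This proves Theorem 1(i). Part (ii) is proved in Appendix C.

## V. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* (i) If $R>T$, then $\lambda=\rho_*^{-2}\ge1$, and (21) gives
$$J_T(\varepsilon,R)-J_T(\varepsilon,T)\le CT^{d-1}e^{-\lambda/2}\le C\rho_*N .$$
So $J_T(\varepsilon,R)\asymp N\asymp Z_T$ in all cases. By (13) and (6), it suffices to prove $|\Delta|\le C\rho_*^{d/2-1+1/8}$ for $d\ge2$ and small $\rho_*$.

By (35) we may assume $\rho\le1$. Apply (33) with $\delta=\rho_*^{1/2}$. If $\rho\le\delta$, then $\Delta_\delta=0$. Otherwise $\lambda=\delta^{-4}$, and (32) gives $|\Delta_\delta|\le C\delta^{-C}e^{-1/\delta^2}$. The required bound follows in both cases.

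(ii) For $d\ge3$, integrating (22) gives $Z_T=T^{d-1}\Psi(\lambda,\rho)+O(R_*^{-c}N)$, and $N\asymp T^{d-1}\rho_*^{d/2-1}$. Letting $T\to\infty$ with $\lambda,\rho$ fixed shows that
$$\Psi(\lambda,\rho)=\lim_{T\to\infty}T^{1-d}\,\mathbb ES_{\lambda/T^2,\rho T}\asymp\rho_*^{d/2-1}.$$
The expansion now follows from (13), and $\Psi\le\kappa$ follows from (2).

Let $\rho_1=\min\{\rho,\lambda^{-1/3}\}$. For the last inequality we may assume $1\le\rho_1<\infty$. By (2) and (35),
$$\Psi(\lambda,\rho)\ge e^{-\lambda\rho_1^2}\Psi(0,\rho_1)\ge\kappa-C/\rho_1-\kappa\lambda\rho_1^2\ge\kappa-C(\lambda^{1/3}+1/\rho).$$

(iii) The case $d\ge3$ is contained in (ii). For $d=1$ and $d=2$, insert (22) into $J_T(0,T)$ and use (13). □

*Proof of Theorem 3.* Here $g=1-p$ and $h=p(1-p)$. By (10) and (14),
$$\Psi(0,\rho)=\lim_{\delta\to0}\Big[\int_\delta^\rho\theta^{-2}\Phi_\delta(\theta,0)\,d\theta+\int_0^\infty\Phi_\delta^\perp(\rho,b)\,db\Big]. \tag{36}$$

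*The first term.* The map $\xi\mapsto g(s)\xi$ has Jacobian $\mathrm{Jac}=g(s)^d|1-sp(s)|$. The function $1-sp(s)$ has exactly one zero, which is simple, so the map is at most two-to-one.

For an integer $j\ge2$, restrict $\Lambda_u$ to $\{j\le s\le j+1,\ \|x'\|\le c\}$ and push it forward by this map. After stretching by $e^j/j$ along $u$ and by $e^j$ on $u^\perp$, the image has density at least $c$ on some ball of radius $c$. This piece therefore contributes at least $c\min\{1,e^{-2j}\|z\|^2\}$ to $\operatorname{Re}\psi_u(z)$. Summing over $j$ gives
$$\operatorname{Re}\psi_u(z)\ge c\log(1+\|z\|^2). \tag{37}$$

By the same change of variables, each entry of $B_u$ is the Fourier transform of a function $\phi$ with
$$\int|\phi|^a\le C\int\big(h(s)p(s)\|\xi\|^2\bar f(x')\big)^a\,\mathrm{Jac}^{1-a}\,ds\,dx' .$$
For $1<a<d/(d-1)$ this is bounded uniformly in $u$. Indeed, the singularity at the zero of $\mathrm{Jac}$ is integrable because $a<2$, the exponential rate as $s\to+\infty$ is $-a+d(a-1)<0$, and $\mathrm{Jac}\to1$ as $s\to-\infty$.

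The Hausdorff–Young inequality now bounds $B_u$ in $L^a$ for every $a>d$. Hence $\det B_u$ is bounded in $L^a$ for every $a>1$. Use (37), with Hölder's inequality on $\|z\|>1$ and with $d\ge3$ on $\|z\|\le1$. We obtain
$$\iint\frac{|\det B_u|}{\operatorname{Re}\psi_u}\,e^{-\operatorname{Re}\psi_u/\rho}\,dz\,du<\infty .$$
Since $\int_0^\rho\theta^{-2}e^{-\psi/\theta}d\theta=e^{-\psi/\rho}/\psi$, dominated convergence shows that the first term of (36) tends to the expression under the limit in (16), with $\nu=1/\rho$.

*The second term.* Let $\Gamma=\sum g(s)\xi$, summed over a Poisson process of intensity $\Lambda_u/\rho$. Its characteristic function is $e^{-\psi_u/\rho}$. Let $\Gamma_\delta$ be $\Gamma$ plus an independent Gaussian vector whose characteristic function is the convergence factor in (9) at $\theta=\rho$. Denote its density by $\varphi$. Andréief's identity and Fourier inversion give
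$$\Phi^\perp_\delta(\rho,b)=\frac1{(d-1)!}\iint\det(x'_1,\dots,x'_{d-1})^2\,\varphi\Big(bu-\sum_ig(s_i)\xi_i\Big)\prod_{i<d}h(s_i)\Lambda_u(d\xi_i)\,du .$$

For linearly independent $x_i'$, the map $(b,s_1,\dots,s_{d-1})\mapsto bu-\sum_ig(s_i)\xi_i$ is injective, with Jacobian $|\det(x')|\prod_ih(s_i)$. Write $\Gamma_\delta=\alpha_0u-\sum_{i\ge1}\alpha_ix_i'$. Changing variables, we get
$$\int_0^\infty\Phi_\delta^\perp(\rho,b)\,db=\frac1{(d-1)!}\iint|\det(x')|\;\mathbb E\chi(\alpha_0,\dots,\alpha_{d-1})\prod_i\bar f(x_i')\,dx'\,du .$$
Here $\chi=\prod_{i\ge1}(1-\alpha_i)$ if $\alpha_i\in(0,1)$ for all $i\ge1$ and $\alpha_0+\sum_{i\ge1}\alpha_i\log\frac{1-\alpha_i}{\alpha_i}>0$. Otherwise $\chi=0$.

Changing the sign of $x_i'$ changes that of $\alpha_i$, and $\alpha_i\ne0$ almost surely. We may therefore replace $\chi$ by $2^{1-d}\bar\chi$, where $\bar\chi=\chi(\alpha_0,|\alpha_1|,\dots,|\alpha_{d-1}|)\le1$.

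With probability $1-O(1/\rho)$ the process has no point with $s\le0$. On that event $\langle\Gamma,u\rangle>0$, because the process is almost surely nonempty. Also $\mathbb E\|\Gamma\|\le C/\rho$. Hence $\liminf_{\delta\to0}\mathbb E\bar\chi\to1$ as $\rho\to\infty$, for fixed $u$ and $x'$. By Fatou's lemma and $\bar\chi\le1$, the iterated limit of the second term is
$$\frac1{(d-1)!}\iint|\det(x')|\prod_{i<d}\frac{\bar f(x'_i)}2\,dx'\,du=\frac2{(d-1)!}.$$
The last equality is the linear Blaschke–Petkantschin formula [14, Theorem 7.2.1], which states that for measurable $\phi\ge0$,
$$\int\!\!\int_{(u^\perp)^{d-1}}|\det(x')|\,\phi(x')\,dx'\,du=2\int_{(\mathbb R^d)^{d-1}}\phi .$$
Letting $\rho\to\infty$ in (36) proves (16). □

## VI. Conclusion

In fixed dimension, we have determined the average minimax regret up to $O(T^{-\beta})$ for soft constraints, hard constraints and free weights. The Jeffreys integral is accurate as long as the effective radius is $o(T)$. For $d\ge3$, a Poisson crossover then leads to the limiting regret $(d-1)\log T+\log\kappa$.

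We have not optimized $\beta$. It remains open how fast $d$ may grow with $T$ in Theorem 1. Our assumptions also exclude features without a density and links that are not log-concave.

## Appendix A: Proof of Lemma 1

Taking $w=0$ gives $S_{\varepsilon,R}\ge1$. Let $\tau_1,\dots,\tau_T$ be independent with distribution function $p$. Then $P(y|x^T,w)=\Pr_\tau[w\in C_y]$, where
$$C_y=\{w:y_t(\langle w,x_t\rangle-\tau_t)>0\text{ for all }t\}.$$
The nonempty sets $C_y$ are the regions of an arrangement of at most $T$ hyperplanes. There are at most $\sum_{j\le d}\binom Tj\le(T+1)^d$ of them, which bounds $S_{0,\infty}$.

The factor $e^{-\varepsilon\|w\|^2}$ is at least $e^{-\varepsilon R^2}$ inside the ball of radius $R$ and at most $e^{-\varepsilon R^2}$ outside it. Comparing terms for each $y$ gives $V\le e^{-\varepsilon R^2}(S_{0,\infty}-S_{0,R})$. Call $y$ *separable* if some $w$ has $y_t\langle w,x_t\rangle>0$ for all $t$. Then $V\le e^{-\lambda}(V_1+V_2)$, where
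$$V_1=\sum_{y\text{ not separable}}\ \sup_{\|w\|>R}P(y|x^T,w),\qquad V_2=\sum_{y\text{ separable}}\Big(1-\sup_{\|w\|\le R}P(y|x^T,w)\Big).$$

Almost surely, any $d$ features are linearly independent. For $I\subseteq\{1,\dots,T\}$ with $|I|\le d$ and $j\in I$, let $\eta_{I,j}$ be the distance from $x_j$ to the span of the other $x_i$, $i\in I$. By (A2), the one-dimensional marginals of $X$ have uniformly bounded densities. Therefore, for $v>0$,
$$\Pr[\eta_{I,j}\le v]\le Cv. \tag{A-1}$$

*Labelings that are not separable.* If $C_y$ is unbounded, some $w\ne0$ has $y_t\langle w,x_t\rangle\ge0$ for all $t$. By general position, a perturbation makes all these inequalities strict. So $C_y$ is bounded when $y$ is not separable. If it contains a point of norm greater than $R$, then it has a vertex of norm greater than $R$.

Almost surely, each vertex lies on exactly $d$ hyperplanes and borders $2^d$ regions. The vertex indexed by $I$ has norm at most $\sum_{j\in I}|\tau_j|/\eta_{I,j}$. Thus $V_1\le2^d\Upsilon$, where
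$$\Upsilon=\sum_{|I|=d}\Pr\nolimits_\tau\Big[\sum_{j\in I}|\tau_j|/\eta_{I,j}>R\Big].$$
By (A-1) and $\mathbb E|\tau_j|<\infty$, we have $\mathbb E\Upsilon\le CT^d/R$. The summands lie in $[0,1]$ and are independent for disjoint index sets. Since $R\ge T$,
$$\mathbb E\Upsilon^2\le(\mathbb E\Upsilon)^2+dT^{d-1}\mathbb E\Upsilon\le CT^{2d-1}/R .$$

*Separable labelings.* By Cover's theorem [12], $T$ points in general position have $2\sum_{j<d}\binom{T-1}j\le CT^{d-1}$ separable labelings. For such a labeling, let $q_y\ne0$ be the point of least norm in the convex hull of the $y_tx_t$. Put $u_y=q_y/\|q_y\|$. Then $y_t\langle u_y,x_t\rangle\ge\|q_y\|$ for all $t$.

By Carathéodory's theorem in the supporting hyperplane, $q_y$ is a convex combination of points indexed by a set $I(y)$ of size at most $d$. This set and its labels determine $q_y$, and hence $y$. One coefficient is at least $1/d$, so $\|q_y\|\ge\min_j\eta_{I(y),j}/d$.

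We test $w=Ru_y$ and use $p(-s)\le Ce^{-cs}$ for $s\ge0$ (see Appendix B). This gives
$$V_2\le C\sum_{y\text{ separable}}\sum_te^{-cR|\langle u_y,x_t\rangle|}.$$
The terms with $t\in I(y)$ sum to at most $C\sum_{|I|\le d}\sum_{j\in I}e^{-cR\eta_{I,j}/d}$. By (A-1), this has mean at most $CT^d/R$.

If $t\notin I(y)$, deleting observation $t$ leaves $u_y$ unchanged, and $y_t=\operatorname{sign}\langle u_y,x_t\rangle$. For fixed $t$, these terms are therefore bounded by a sum over the at most $CT^{d-1}$ separable labelings of the other features. The corresponding directions are independent of $X_t$, so each term has mean at most $C/R$.

Hence $\mathbb EV_2\le CT^d/R$. Since $V_2\le CT^{d-1}$, we also have $\mathbb EV_2^2\le CT^{2d-1}/R$. This proves (7). □

## Appendix B: Proof of Lemma 2

By (A1), $g(s)=\int_s^\infty h$ and $\ell(s)=\int_s^\infty g$. So $g(s)$, $\ell(s)$ and $p(-s)\le\ell(s)$ are $O(e^{-cs})$ for $s\ge0$. Also $g(0)>0$ and $g(s)\le C(1+|s|)$. It follows that
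$$g^2+|s|g\le C(1+\ell),\qquad p'+\sqrt p\,(g+h)\le Ce^{-c|s|}. \tag{A-2}$$

(a) The functions $pg=p'$ and $\bar f$ are even, so $\mathbb E_w[g\xi]=0$. We have $ph=pg^2-p''$, where $p''$ is odd, and the even part of $pg^2$ is $q/2$. This gives both expressions for $\Sigma_w$.

Since $\|\xi\|\le|s|+\|U\|$, (A-2) yields $g\|\xi\|\le C(1+\ell(s))+\|U\|^2$. For small $c$ we get $p(s)e^{cg\|\xi\|}\le C\sqrt{p(s)}\,e^{c\|U\|^2}$. By (A2) and (A-2), the last expectation in (a) is at most
$$C\int e^{-c|\langle w,x\rangle|-c\|x\|^2}dx\le C/m .$$

(b) The vector $\xi$ has density $m^{-1}p(s)\bar f(A_w^{-1}\xi)$, where $s=\langle w/m,\xi\rangle$. This is at least $c/m$ on a fixed ball around the origin. The map $\xi\mapsto g(s)\xi$ has derivative $g(0)\,\mathrm{Id}+O(\|\xi\|)$, uniformly in $w$.

Hence the law of $g\xi$ dominates $c/m$ times the uniform law on a fixed ball. That uniform law has nonsingular covariance, and its characteristic function has modulus at most $1-c\min\{1,\|z\|^2\}$. This proves (b), with the upper bound on $\Sigma_w$ coming from (a).

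(c) Write $U=su/\|w\|+x'$ and $\vartheta=m/\|w\|=1+O(m^{-2})$. Then $\xi=\vartheta su+x'$, and $m$ times the density of $(s,x')$ is $\vartheta\,p(s)\bar f(x'+su/\|w\|)$.

After multiplication by $p(s)$, the integrands in (8) and their gradients in $\xi$ at fixed $s$ are $O((1+\|z\|)e^{-c|s|}(1+\|x'\|)^2)$. So replacing $\vartheta$ by $1$ costs $O((1+\|z\|)m^{-2})$. By (A2) and the Cauchy–Schwarz inequality,
$$\int_{u^\perp}(1+\|x'\|)^2\,|\bar f(x'+\tau u)-\bar f(x')|\,dx'\le C|\tau|^c .$$
Take $\tau=s/\|w\|$ and integrate over $s$ to obtain (c).

(d) By the Cauchy–Binet formula, $\det H_I$ is the sum, over $j$-element sets of observations, of the squared determinant of their $I$-coordinates times $\prod h(s_t)$. The other $T-j$ observations are independent of these and contribute the last factor of (19). Andréief's identity,
$$\int\det(v_1,\dots,v_j)^2\prod_i\nu(dv_i)=j!\,\det\int vv^\top\nu(dv),$$
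holds for complex measures $\nu$ with finite second moments and gives the remaining factor.

The same computation applies with $\alpha$ in place of $iz$. By (a), for small $\|\alpha\|$ we have $\mathbb E_we^{g\langle\alpha,\xi\rangle}\le1+C\|\alpha\|^2/m$ and $\mathbb E_w[h\|\xi\|^2e^{g\langle\alpha,\xi\rangle}]\le C/m$. This proves (20). □

## Appendix C: Proof of Theorem 1(ii)

First let $R\le K_0T$, with $K_0$ as in Section IV. A superscript $(t)$ means that observation $t$ is deleted. We bound the increments $S-S^{(t)}$ individually and in total.

*One increment.* Fix the labels other than $y_t$, and let $F$ be their penalized likelihood. Put $x=X_t$. Let $w^\pm$ maximize $F(w)p(\pm\langle w,x\rangle)$ on the ball, and set $p^\pm=p(\langle w^\pm,x\rangle)$. These labels contribute to $S-S^{(t)}$ the amount
$$0\le F(w^+)p^++F(w^-)(1-p^-)-\max F\le\min\{F(w^+),F(w^-)\}\,|p^+-p^-| .$$
On the segment $[w^-,w^+]$, the function $F$ is at least this minimum. Covering the segment by cells and summing over the labels gives
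$$0\le S-S^{(t)}\le\sum_iS_i^{(t)}\omega_i(X_t),$$
where $\omega_i(x)$ is the oscillation of $p(\langle\cdot,x\rangle)$ on $E_i$.

By (23) and (A-2), $\omega_i(x)\le C\sigma(w)e^{C\|x\|-c|\langle w,x\rangle|}$ for every $w$ with $D(w,w_i)\le\sigma(w_i)$. The sums $S_i^{(t)}\le S_i$ are independent of $X_t$. By Lemma 3 and Minkowski's inequality, the $L^3$ norm of $S-S^{(t)}$ given $X_t=x$ is at most
$$Ce^{C\|x\|}\int_{\|w\|\le2R}e^{-\varepsilon\|w\|^2/4}\,\sigma(w)\,e^{-c|\langle w,x\rangle|}\,\mu(dw). \tag{A-3}$$

For $d\ge2$, the average of $e^{-c|\langle w,x\rangle|}$ over the direction of $w$ is at most
$$C\min\{1,(\|w\|\|x\|)^{-1}\}\le C(1+\|x\|^{-1/2})m^{-1/2}.$$
We have $\sigma m^{-1/2}\le T^{-1/2}$, and $e^{C\|X\|}(1+\|X\|^{-1/2})$ lies in $L^3$. We may therefore apply (24). For $d=1$, the integral in (A-3) is at most $C\int_{|w|\le2R}dw/m\le C\log T$, while $N\asymp\sqrt T$. In both cases,
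$$\|S-S^{(t)}\|_{L^3}\le CK^dN\,T^{-1/2}\log T. \tag{A-4}$$

*The sum of the increments.* Fix the design, and let $\hat w_y$ maximize $F_y$. Draw $Y$ with probabilities $F_y(\hat w_y)/S$, and write $\mathsf H$ for entropy. Then
$$\log S=\mathsf H(Y)+\mathbb E_Y\log F_Y(\hat w_Y),\qquad\log S^{(t)}\ge\mathsf H(Y^{(t)})+\mathbb E_Y\log F_{Y^{(t)}}(\hat w_Y),$$
where the second relation follows from Jensen's inequality. Han's inequality [13] states that $\sum_t\mathsf H(Y^{(t)})\ge(T-1)\mathsf H(Y)$. Also
$$\sum_t\log F_{y^{(t)}}(w)=(T-1)\log F_y(w)-\varepsilon\|w\|^2 .$$
Combining these facts with Jensen's inequality and Lemma 1, we get
$$\sum_t\frac{S-S^{(t)}}S\le\sum_t\log\frac S{S^{(t)}}\le\log S+\mathbb E_Y\,\varepsilon\|\hat w_Y\|^2\le\log S_{0,\infty}\le d\log(T+1). \tag{A-5}$$

*The variance.* The Efron–Stein inequality [13] gives $\operatorname{Var}S\le\sum_t\mathbb E(S-S^{(t)})^2$. By (A-5), Hölder's inequality, Lemma 3 and (A-4),
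$$\begin{aligned}\operatorname{Var}S&\le C\log T\;\mathbb E\big[S\max_t(S-S^{(t)})\big]\\&\le C\log T\;\|S\|_{L^3}\,T^{1/3}\|S-S^{(1)}\|_{L^3}\le CK^{2d}N^2T^{-1/6}(\log T)^2 .\end{aligned}$$
Since $K^{2d}\le T^{1/20}$, this is $O(T^{-\beta}N^2)$.

If $R>K_0T$, Lemma 1 and (6) give $\mathbb E(S_{\varepsilon,R}-S_{\varepsilon,K_0T})^2\le CN^2/K_0$. Thus $\operatorname{Var}S=O(T^{-\beta}(\mathbb ES)^2)$ for all $R$, which is the second moment estimate.

Finally, $S$ and $\mathbb ES$ both lie in $[1,(T+1)^d]$. Therefore
$$\mathbb E\Big|\log\frac S{\mathbb ES}\Big|\le2\,\mathbb E\Big|\frac S{\mathbb ES}-1\Big|+d\log(T+1)\Pr\Big[\Big|\frac S{\mathbb ES}-1\Big|>\frac12\Big].$$
By the variance bound and Chebyshev's inequality, this is $O(T^{-\beta})$ after decreasing $\beta$. Together with (12), this proves Theorem 1(ii). □
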